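# Gradient Descent through an Interpolation-based Projection: Why the Projection Should Be Inexact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation-based projection of Akrour, Atamna and Peters enforces a convex constraint by moving a point toward a feasible anchor. It usually overshoots the boundary, which is regarded as the price of a closed-form expression. We ask whether a more accurate projection would be better to differentiate through, and find the opposite. On every convex body of dimension at least two, and for every anchor, gradient descent through the projection that stops exactly on the boundary fails on some smooth, strongly convex objective, for all small step-sizes. In contrast, raising the interpolation weight to any power $1+\delta\in(1,2]$ gives convergence for all smooth convex objectives and arbitrary non-smooth convex constraints defining a bounded set. The rate is $O(1/\sqrt K)$, which is optimal, and it is linear for strongly convex objectives whose unconstrained minimizer is feasible. On the Euclidean ball, the worst-case cost of approaching exactness is $e^{\Theta(1/\delta)}$.

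## 1 Introduction

A common way of constraining the output of a model to a convex set $\mathcal C$ is to append a projection $g$ and to differentiate the composition $f\circ g$, where $f$ is the loss. Orthogonal projections require a convex solver in each pass (Agrawal et al., 2019). Akrour et al. (2020) replace the solver by a formula. Given a convex $h$ with $\mathcal C=\{h\le0\}$ and an anchor $x_0$ with $h(x_0)<0$, they map an infeasible $x$ to
$$g(x)=\eta_xx+(1-\eta_x)x_0,\qquad \eta_x=\frac{h(x_0)}{h(x_0)-h(x)}.$$
They prove that gradient descent on $f\circ g$ converges at rate $O(1/\sqrt K)$ when $f$ is linear.

Many functions $h$ define the same set, and each gives a different projection. Most send infeasible points into the interior of $\mathcal C$. The most accurate one stops on the boundary, and we call it *exact*. Exact radial projections underlie later constraint layers (Tordesillas et al., 2023; Konstantinov and Utkin, 2023). This paper studies how the choice of $h$ affects the descent algorithm: is the overshoot harmful, harmless or useful?

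We show that it is what makes the method work beyond linear objectives. With the exact projection, the algorithm started at the anchor can be trapped on every convex body (Thm. 3.4). In particular, the extension to non-linear objectives suggested by Akrour et al. does not hold under their assumptions on $h$. Nearly exact projections can take exponentially long to escape (Thm. 3.3). However, replacing $\eta_x$ by $\eta_x^2$ repairs every $h$. We then obtain dimension-free rates for convex, strongly convex and non-convex smooth objectives (Thm. 4.4).

It is known that projections onto the boundary have singular Jacobians, which can stall training (Min and Azizan, 2024; Schneider and Kuhn, 2026). Our negative result adds that a feasible initialization and small step-sizes do not avoid the problem, whatever the set. Schneider and Kuhn respond with a homeomorphism onto the interior of $\mathcal C$. It moves feasible points, attains boundary optima only at infinity, and comes with convergence to Clarke stationary points in the non-smooth case. Liu et al. (2025) run projected gradient descent on a ball after a gauge change of variables, with rates depending on the regularity of that map. Bhaya et al. (2026) obtain global rates for parametrizations of the orthant and the simplex.

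The closest general analysis is that of hidden convexity (Fatkhullin et al., 2024). It needs an invertible map and a weakly convex composition, and gives $\tilde O(\epsilon^{-3})$ (possibly stochastic) subgradient steps. Here $g$ is not injective and $f\circ g$ need not be weakly convex, yet we obtain $O(\epsilon^{-2})$. This rate is attained by purpose-built updates, such as switching subgradients (Polyak, 1967) or the method of Mhammedi (2022), which clips a coefficient in the derivative of the exact projection. To our knowledge, it was not known for unmodified backpropagation through a closed-form projection, with non-linear objectives and general non-smooth constraints.

## 2 Preliminaries

We minimize $f$ over $\mathcal C=\{x\in\mathbb R^d:h(x)\le0\}$, with $d\ge2$. We write $x^*$ for a minimizer, $f^*=f(x^*)$, and $\mathbb B$ for the closed Euclidean unit ball. By translating and rescaling, any bounded $\mathcal C$ and any $f$ with a Lipschitz gradient can be brought to the following form, with $x_0=0$.

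**A1.** $h:\mathbb R^d\to\mathbb R$ is convex, $h(0)=-1$, and $r\mathbb B\subseteq\mathcal C\subseteq\mathbb B$ for some $r>0$.

**A2.** $\nabla f$ is $1$-Lipschitz on $\mathbb R^d$, and $\|\nabla f\|\le1$ on $\mathcal C$.

Let $\phi=\max(1,1+h)$, so that $g(x)=x/\phi(x)$, and let $F=f\circ g$. At a point $x$, let $s=0$ if $x\in\mathcal C$, and let $s$ be any subgradient of $h$ otherwise. In both cases $s\in\partial\phi(x)$. Define
$$y=g(x),\qquad v=\nabla f(y),\qquad m=v^Ty,\qquad u=v-ms.$$
Backpropagation returns $u/\phi(x)$ as the gradient of $F$. The algorithm of Akrour et al. multiplies its step-size by $\phi(x)$, and therefore reads
$$x_0=0,\qquad x_{k+1}=x_k-\beta_ku_k.\tag{1}$$
A subscript $k$ denotes evaluation at $x_k$. We allow variable step-sizes $\beta_k>0$ and write $t_k=\sum_{j<k}\beta_j$ and $\Delta_k=f(y_k)-f^*$. As in the experiments of Akrour et al., performance is measured at the best iterate.

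Let $\gamma(x)=\inf\{t>0:x\in t\mathcal C\}$ be the gauge of $\mathcal C$. Since $g(x)\in\mathcal C$, we always have $\phi\ge\gamma$. The exact projection is given by $h=\gamma-1$, which is convex and $1/r$-Lipschitz.

**Lemma 2.1.** For all $x,z$, with $D=\phi(z)-\phi(x)-s^T(z-x)\ge0$,
$$\phi(z)\,(g(z)-y)=z-x-(\phi(z)-\phi(x))\,y,\tag{2}$$
$$\phi(z)\,v^T(g(z)-y)=u^T(z-x)-mD.\tag{3}$$
For $z=x-\beta u$, under A2,
$$F(z)-F(x)\le-\frac{\beta\|u\|^2+mD}{\phi(z)}+\frac12\|g(z)-y\|^2.\tag{4}$$

*Proof.* Eq. (2) follows from $z=\phi(z)g(z)$ and $x=\phi(x)y$. Multiplying it by $v^T$ gives (3). The quadratic upper bound for $f$ at $y$ then gives (4). ∎

The analysis of Akrour et al. rests on showing that $m_k\le0$ for linear objectives. For non-linear objectives $m_k$ can change sign, and the overshoot decides what happens next.

## 3 Exact projections and gradient descent

We first note that the choice of $h$ covers all projections that keep linear objectives quasi-convex below their value at the anchor. Grimmer (2021) studies related convexity-preserving properties of radial transformations.

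**Proposition 3.1.** Let $\mathcal C$ be a convex body with $0$ in its interior. Let $g:\mathbb R^d\to\mathcal C$ be continuous, equal to the identity on $\mathcal C$, and non-zero away from $0$. The sets $\{x:c^Tg(x)\ge1\}$ are convex for all $c$ if and only if $g$ is the interpolation-based projection of a convex $h$ defining $\mathcal C$.

*Proof.* For an interpolation-based projection these sets are $\{x:\phi(x)\le c^Tx\}$, which are convex.

Conversely, suppose that $x\ne0$ and that $g(x)$ is not a positive multiple of $x$. Choose $c$ with $c^Tg(x)>0>c^Tx$. The set $\{c^Tg>0\}$ is an increasing union of convex sets, and it contains $x$ and $\varepsilon c$ for small $\varepsilon>0$. It thus contains $z=tx+(1-t)\varepsilon c$. For $\varepsilon\ll t\ll1$ we have $g(z)=z$ and $c^Tz<0$, a contradiction.

Hence $g(x)=x/\phi(x)$, where $\phi$ is continuous, $\phi\ge\gamma$, and $\phi=1$ on $\mathcal C$. For linearly independent $x,x'$, choose $c$ with $c^Tx=\phi(x)$ and $c^Tx'=\phi(x')$. The hypothesis gives $\phi(z)\le c^Tz$ on the segment $[x,x']$. By continuity, $\phi$ is convex.

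Set $h(x)=\inf_{0<t\le1}t\phi(x/t)-1$. This partial minimum of a perspective is convex, with $h(0)=-1$ and $h\le0$ on $\mathcal C$. For $x\notin\mathcal C$, the function $\tau\mapsto(\phi-\gamma)(\tau x)$ on $\tau\ge0$ is convex, non-negative, and zero at $1/\gamma(x)<1$. Therefore $\phi(\tau x)\ge\tau\phi(x)$ for $\tau\ge1$, and $1+h(x)=\phi(x)>1$. ∎

Our hard objectives are rescaled, rotated and translated copies of
$$q(z)=\tfrac12N(z)^2,\qquad N(z)=\|z\|-\lambda z_1,\qquad 0<\lambda<1.$$
Away from $0$, the Hessian of $q$ is $\nabla N\nabla N^T+\frac{N}{\|z\|}\big(I-\frac{zz^T}{\|z\|^2}\big)$. It is continuous, homogeneous of degree zero, and positive definite because $z^T\nabla N=N>0$. Thus $q$ is strongly convex with a Lipschitz gradient. Multiplying a copy of $q$ by a small constant enforces A2 and only rescales time in the gradient flow.

In polar coordinates $(\varrho,\theta)$ on the plane of $e_1,e_2$, the flow $\dot Z=-\nabla q(Z)$ is
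$$\dot\varrho=-\varrho(1-\lambda\cos\theta)^2,\qquad \dot\theta=-\lambda\sin\theta\,(1-\lambda\cos\theta).\tag{5}$$
Along a flow line in the upper half-plane, $\varrho$ decreases from $\infty$ to $0$ and $\theta$ decreases from $\pi$ to $0$. The flow passes the minimizer and then turns back.

**Lemma 3.2.** Let $n=\cos\omega\,e_1-\sin\omega\,e_2$ with $0<\omega<\pi/2$. For $\lambda$ close to $1$, there is a flow line in the upper half-plane such that, with $z^\circ=Z(0)$:

(a) $n^Tz^\circ>0$, and $n^T\dot Z(t)>0$ for all $t\le0$;

(b) on $S=\{z:q(z)\le q(z^\circ),\ n^T(z-z^\circ)=0\}$ we have $\partial_1q>0$, and $z_1<z_1^\circ$ except at $z^\circ$.

*Proof.* With $c=\lambda/(1-\lambda^2)$, the set $\{N\le1\}$ is the ellipsoid
$$(1-\lambda^2)(z_1-c)^2+z_2^2+\dots+z_d^2\le(1-\lambda^2)^{-1}.$$
Let $z^\circ$ be its boundary point in the plane of $e_1,e_2$ at which the outward normal is
$$\big((1-\lambda^2)(z_1^\circ-c),\,z_2^\circ\big)=b\,(\sin\tfrac\omega2,\cos\tfrac\omega2),\qquad b>0.$$
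A point of $S$ has the form $z=z^\circ-\xi(\sin\omega\,e_1+\cos\omega\,e_2)+w$ with $w\perp e_1,e_2$. Substituting gives $\|w\|^2+\xi^2\cos^2\omega\le2\xi b\cos\frac\omega2$. Hence $0\le\xi\le2b/\cos^2\omega$, with $\xi=0$ only at $z^\circ$. For $\lambda$ close to $1$,
$$z_1-c\ge b\Big(\frac{\sin(\omega/2)}{1-\lambda^2}-\frac2{\cos^2\omega}\Big)>0.$$
Since $\|z\|\le1+\lambda z_1$, we get $z_1-\lambda\|z\|\ge(1-\lambda^2)(z_1-c)>0$. This is equivalent to $\partial_1q(z)>0$, and (b) follows.

In particular, the angle of $z^\circ$ satisfies $\cos\theta^\circ>\lambda$. So $\theta^\circ+\omega<\pi/2$ for $\lambda$ close to $1$, which gives $n^Tz^\circ>0$. Finally,
$$n^T\nabla q=N\cdot(\cos(\theta+\omega)-\lambda\cos\omega).$$
This is negative at $z^\circ$ by the choice of the normal. It stays negative for $\theta\in[\theta^\circ,\pi]$, where $\cos(\theta+\omega)\le\cos(\theta^\circ+\omega)$. ∎

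We begin with the ball, where the exact projection is also the orthogonal one.

**Theorem 3.3.** Let $h(x)=\|x\|^{1+\delta}-1$. There are a strongly convex $f$ satisfying A2, with $\nabla f(x^*)=0$, and a constant $c>0$, both independent of $\delta$, such that:

(a) if $\delta=0$ and all $\beta_k\le c$, then $\Delta_k\ge c$ for all $k$;

(b) if $0<\delta\le c$ and $\beta_k=\beta\le c$, then $\Delta_k\ge c$ for all $k\le e^{c/\delta}/\beta$.

*Proof.* Fix $\lambda$, and let $z',z''$ be the points of a flow line (5) at angles $3\pi/4$ and $\pi/4$. They are orthogonal, so we can scale the flow line to have $\|z'\|<1<\|z''-z'\|$. Put $x^*=-z'$, and let $f$ be a multiple of $q(\cdot-x^*)$ satisfying A2, with strong convexity constant $\sigma$.

The gradient flow of $f$ from $0$ leaves $\mathbb B$ in finite time without meeting $x^*$. Up to its first infeasible iterate, (1) is Euler's method for this flow, which converges uniformly on bounded time intervals. Hence there is $c_0>0$ such that, for small steps, all earlier iterates are at distance at least $c_0$ from $x^*$. Decrease $c_0$ so that the same is true of the shell $\mathcal A=\{1-c_0\le\|y\|\le1\}$. By strong convexity, it suffices to show that later projected iterates stay in $\mathcal A$.

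Outside $\mathbb B$ we have $u=v-(1+\delta)(v^Tx)x/\|x\|^2$. Thus $\|u\|\le1$ for $\delta\le1$, and
$$\|x_{k+1}\|^2=\|x_k\|^2+2\beta_k\delta\,v_k^Tx_k+\beta_k^2\|u_k\|^2.\tag{6}$$
For $\delta=0$ the iterates never return to $\mathbb B$, which proves (a).

For (b), let $\ell=\sigma c_0$, $\beta\le\ell/20$ and $\delta\le\ell^2/30$. Suppose that $x_k\notin\mathbb B$ and $x_{k+1}\in\mathbb B$, and put $P=-v_k^Tx_k$. Then $\|x_k\|\le1+\beta$, $y_k\in\mathcal A$ and $\|x_k-y_k\|\le2\beta$. In particular $\|v_k\|\ge\ell$. By (6), $P>0$ and
$$2\delta P>\beta\|u_k\|^2\ge\beta(\ell^2-P^2).$$
Whether or not $P\ge\ell/2$, it follows that $P\ge10\beta$. By A2, $-v_{k+1}^Tx_{k+1}\ge P-4\beta\ge P/2$, so
$$\|x_{k+2}\|^2\ge\|x_{k+1}\|^2+\beta P\ge\|x_k\|^2+(1-2\delta)\beta P>1.$$
After the first exit, every feasible iterate therefore directly follows an infeasible one, and lies in $\mathcal A$. An infeasible iterate with $k\le e^{c_0/\delta}/\beta$ has $\|y_k\|=\|x_k\|^{-\delta}\ge(k\beta)^{-\delta}\ge1-c_0$, so $y_k\in\mathcal A$ too. ∎

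No choice of set or anchor rescues the exact projection.

**Theorem 3.4.** Let $\mathcal C$ be any set as in A1, and let $h=\gamma-1$. There are a strongly convex $f$ satisfying A2 and $c>0$ such that $\inf_k\Delta_k\ge c$ whenever all $\beta_k\le c$.

*Proof.* If $\nabla\gamma(x)$ is parallel to $x$ wherever it exists, then the locally Lipschitz function $\gamma(x)/\|x\|$ has zero gradient almost everywhere. In that case $\mathcal C$ is a centered ball, and Thm. 3.3(a) applies after rescaling. Otherwise, choose $p\in\partial\mathcal C$ at which $\nabla\gamma(p)$ exists and is not parallel to $p$. Since $p^T\nabla\gamma(p)=1$, we can choose coordinates in which $p=\|p\|e_1$ and $\nabla\gamma(p)$ is a positive multiple of a vector $n$ as in Lem. 3.2.

*The objective.* For large $T$, let
$$\Phi(z)=p+\varepsilon O(z-z^\circ),$$
where $\varepsilon>0$ and the rotation $O$ of the plane of $e_1,e_2$ are chosen so that $\Phi(Z(-T))=0$. By (5), $\varepsilon\to0$ and $O\to I$ as $T\to\infty$. Define $f(\Phi(z))=\varepsilon^2q(z)$. Its gradient flow from $0$ is $X(t)=\Phi(Z(t-T))$, and $X(T)=p$.

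For large $T$, Lem. 3.2(a) and the differentiability of $\gamma$ at $p$ show that the minimizer $\Phi(0)$ is interior to $\mathcal C$, and that $X$ is infeasible just after time $T$.

We claim that $X$ is interior before time $T$. The unit vectors in the directions $Z(t)-z^\circ$, $t<0$, together with their limits at $0$ and $-\infty$, form a compact subset of $\{w:n^Tw<0\}$. So the claim holds within a neighborhood of $p$ that does not depend on $T$. It holds outside this neighborhood because $X([0,T])$ converges to the segment $[0,p]$ in the Hausdorff distance.

*The boundary near $p$.* Consider the points $y=\Phi(z)\in\partial\mathcal C$ with $f(y)\le f(p)$. The corresponding $z$ lie in a fixed ellipsoid. By differentiability of $\gamma$ at $p$, their distance to $S$ tends to zero uniformly as $T\to\infty$. Also uniformly,
$$y^T\nabla f(y)/\varepsilon=\|p\|\,\partial_1q(z)+o(1),\qquad(\|y\|-\|p\|)/\varepsilon=z_1-z_1^\circ+o(1),$$
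and all subgradients of $\gamma$ at $y$ tend to $\nabla\gamma(p)$.

On a small closed ball around $z^\circ$ we have $n^T\nabla q<0$. On the rest of $S$, the difference $z_1-z_1^\circ$ is negative and bounded away from zero. Hence, for large $T$, each such $y$ satisfies $y^T\nabla f(y)>0$, and either $\|y\|<\|p\|$ or $s^T\nabla f(y)<0$ for all $s\in\partial\gamma(y)$.

Fix such a $T$, and scale $f$ to satisfy A2. By compactness and the closedness of the graph of $\partial\gamma$, there is $\zeta\in(0,\|p\|/2)$ such that every $y\in\partial\mathcal C$ with $f(y)\le f(p)+\zeta$ satisfies
$$y^T\nabla f(y)>0,\quad\text{and either}\quad\|y\|\le\|p\|-2\zeta\quad\text{or}\quad\max_{s\in\partial\gamma(y)}s^T\nabla f(y)<0.\tag{7}$$

*The trap.* We show that
$$\mathcal T=\{x\notin\mathcal C:\ \|x\|\ge\|p\|-\zeta,\ F(x)\le f(p)+\zeta\}$$
is invariant under $x^+=x-\beta u$ for small $\beta$. Let $x\in\mathcal T$. Then $s\in\partial\gamma(y)$ and $s^Ty=1$, so $u^Tx=0$ and $\|x^+\|\ge\|x\|$. By (7), $m>0$. Eqs. (2) and (4) then give $F(x^+)\le F(x)$ whenever $\beta\le(1+1/r)^{-2}$.

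In the first alternative of (7), $\gamma(x)=\|x\|/\|y\|\ge1+\zeta$. Since $\|u\|\le1+1/r$, we have $x^+\notin\mathcal C$ for uniformly small $\beta$. In the second alternative,
$$\gamma(x^+)\ge\gamma(x)+\beta(m\|s\|^2-s^Tv)>1.$$
Thus $x^+\in\mathcal T$.

By convergence of Euler's method, the first infeasible iterate, if any, is arbitrarily close to $p$ for small steps, and so belongs to $\mathcal T$. The iterates before it have values at least $f(p)-o(1)$. All later $y_k$ lie on $\partial\mathcal C$, where $f$ is bounded away from $f^*$. ∎

## 4 Convergence analysis

Outside $\mathcal C$, convexity gives $s^Tx\ge h(x)-h(0)=\phi(x)$, that is, $s^Ty\ge1$. The exact projection has equality. We now require a margin.

**A3.** For some $\delta\in(0,1]$, we have $s^Tg(x)\ge1+\delta$ for all $x\notin\mathcal C$ and $s\in\partial h(x)$.

This places no restriction on the set. If $h$ satisfies A1, then $\max(0,1+h)^{1+\delta}-1$ is convex, defines the same set, and satisfies A3 by the chain rule. The substitution simply replaces $\eta_x$ by $\eta_x^{1+\delta}$.

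We assume A1–A3 throughout this section. Given $\rho\in(0,r/6]$, define
$$B=\rho^{-1/\delta},\qquad W=2B\,\mathbb B,\qquad\kappa=2HB,$$
where $H$ bounds the norms of the subgradients of $h$ on $W$. By A1, $H\ge1$. Also $B\ge6^{1/\delta}\ge6/\delta$, so
$$\kappa\ge12H/\delta\qquad\text{and}\qquad\kappa\ge2/\rho\ge12/r.$$

The first lemma shows that $g$ folds the exterior of $\mathcal C$ back onto $\mathcal C$ without collapsing any direction. Part (c) is a quantitative form of openness, whose role for local minima is studied by Levin et al. (2025).

**Lemma 4.1.**

(a) If $\|g(x)\|\ge\rho$, then $\|x\|\le B$.

(b) On $W$, the maps $g$ and $m$ are $\kappa$-Lipschitz, $\phi\le\kappa$, $D\le\kappa\|z-x\|$, and $\|v\|/\kappa\le\|u\|\le\kappa\|v\|$.

(c) If $\|x\|\le B$ and $w\in\mathcal C$, there is $z$ with $g(z)=w$ and $\|z-x\|\le\kappa^2\|w-y\|$.

*Proof.* (a) Let $x\notin\mathcal C$, the other case being trivial. By A3, $t\mapsto\phi(tx)/t^{1+\delta}$ is non-decreasing as long as $tx\notin\mathcal C$. Hence
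$$\phi(tx)\le\max\big(1,t^{1+\delta}\phi(x)\big)\qquad(0<t\le1).\tag{8}$$
Comparing $t=1$ with $t=1/\gamma(x)$ also gives $\phi(x)\ge\gamma(x)^{1+\delta}\ge\|x\|^{1+\delta}$. Thus $\|g(x)\|\le\|x\|^{-\delta}$.

(b) We have $\phi\le2HB$ and $D\le2H\|z-x\|$. By (2), $g$ is $2H$-Lipschitz, so $m$ is $4H$-Lipschitz. Clearly $\|u\|\le2H\|v\|$, and $u=v$ on $\mathcal C$. Outside $\mathcal C$, the identity $u^Ty=(1-s^Ty)m$ gives $|m|\le\|u\|/\delta$. Therefore $\|v\|\le(1+H/\delta)\|u\|$.

(c) Put $p=\phi(x)\le\kappa/2$, $e=\|w-y\|$ and $b=\kappa^2e/4$. If $p-1\le2b$, take $z=w$, for which $\|z-x\|\le e+2b\le\kappa^2e$.

Otherwise $x\notin\mathcal C$ and $b<p/2$. By A3, and by (8) together with $(1-b/p)^\delta\le1-\delta b/p$,
$$\phi((p+b)y)\ge p+b+\delta b,\qquad\phi((p-b)y)\le p-b-\delta b/2.$$
For $|\tau-p|\le b$ we have $\|\tau y\|\le3B/2$ and $\tau e\le3p^2/\kappa^2<1$. So $\tau y,\tau w\in W$, and
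$$|\phi(\tau w)-\phi(\tau y)|\le H\kappa e\le\delta b/3.$$
By the intermediate value theorem, $\phi(\tau w)=\tau$ for some such $\tau$. The point $z=\tau w$ satisfies $g(z)=w$ and $\|z-x\|\le b+pe\le\kappa^2e$. ∎

Lem. 2.1 exhibits two regimes. When $m>0$, a small step decreases $F$, but the kinks of $F$ are concave and the usual distance estimates fail. When $m\le0$, the distance estimates hold, but a step can increase $F$. We need one potential for both regimes. With $\mu=\kappa^{-10}$ and $m_-=\max(-m,0)$, define
$$E(x)=\min_z\Big\{F(z)+\frac{\|z-x\|^2}{2\mu}\Big\},\qquad Q=F-m_-^2,\qquad\Psi=\max(E,Q).$$
Let $\Gamma=F-E$. Then $f^*\le\Psi\le F\le\Psi+\Gamma$.

The use of the Moreau envelope $E$ as a potential is due to Davis and Drusvyatskiy (2019). Bounding $\Gamma$ below through preimages of segments follows Fatkhullin et al. (2024). The second branch $Q$ is what lets us dispense with weak convexity.

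Let $a=\kappa^{-15}$, and let $G(y)=\max_{w\in\mathcal C}\nabla f(y)^T(y-w)\le2$ be the Frank–Wolfe gap. For convex $f$, $G(y)\ge f(y)-f^*$.

**Lemma 4.2.** If $\|x\|\le B+1$, every minimizer defining $E(x)$ lies in $W$, and $\Gamma(x)\le\kappa^{-8}\|v\|^2$. If $\|x\|\le B$, then $\Gamma(x)\ge aG(y)^2$. If in addition $f$ is $\sigma$-strongly convex, then $\Gamma(x)\ge a\sigma(f(y)-f^*)$.

*Proof.* The values of $F$ differ by at most $2$, so a minimizer $z$ has $\ell=\|z-x\|\le2\sqrt\mu\le1$. Thus $z\in W$, and
$$\Gamma(x)\le\kappa\|v\|\ell+\frac{\kappa^2\ell^2}2-\frac{\ell^2}{2\mu}\le\kappa\|v\|\ell-\frac{\ell^2}{4\mu}\le\mu\kappa^2\|v\|^2.$$
For the lower bounds, Lem. 4.1(c) gives
$$\Gamma(x)\ge f(y)-f(w)-\tfrac12\kappa^{14}\|w-y\|^2\qquad(w\in\mathcal C).$$
Take $w=y+t(w'-y)$ with $w'$ attaining $G(y)$. The right side is at least $tG(y)-3\kappa^{14}t^2$, and we choose $t=G(y)/(6\kappa^{14})$. In the strongly convex case, take $w'=x^*$ and use $\|y-x^*\|^2\le2(f(y)-f^*)/\sigma$. The right side is then at least $(t-\kappa^{14}t^2/\sigma)(f(y)-f^*)$, and we choose $t=\sigma/(2\kappa^{14})$. ∎

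**Lemma 4.3.** If $\|x\|\le B$, $\beta\le\kappa^{-4}$ and $x^+=x-\beta u$, then
$$\Psi(x^+)\le\Psi(x)-\beta\,\Gamma(x)+\kappa^{12}\beta^2\|v\|^2.$$

*Proof.* Functions without an argument are evaluated at $x$. By (4) and Lem. 4.1(b),
$$F(x^+)\le F-\frac{3\beta}{4\kappa}\|u\|^2+\kappa\beta\,m_-\|u\|.\tag{9}$$
By Lem. 4.1(b) and Lem. 4.2,
$$\frac{\|u\|^2}{2\kappa}\ge\frac{\kappa^5}2\,\Gamma\ge(9\kappa^3+1)\Gamma.\tag{10}$$

We first bound $Q(x^+)$. Since $m$ is $\kappa$-Lipschitz, $m_-(x^+)^2\ge m_-^2-2\kappa\beta m_-\|u\|$. Combining this with (9) and $3\kappa m_-\|u\|\le\|u\|^2/(4\kappa)+9\kappa^3m_-^2$ gives
$$Q(x^+)\le Q-\frac\beta{2\kappa}\|u\|^2+9\kappa^3\beta\,m_-^2.$$
Now $m_-^2=F-Q\le\Gamma+(\Psi-Q)$ and $9\kappa^3\beta\le1$. Using (10), we obtain
$$Q(x^+)\le\Psi-\frac\beta{2\kappa}\|u\|^2+9\kappa^3\beta\,\Gamma\le\Psi-\beta\Gamma.$$

We next bound $E(x^+)$. If $m>0$, then $\Psi=F$, and (9) and (10) give $E(x^+)\le F(x^+)\le\Psi-\beta\Gamma$. If $m\le0$, let $z$ attain $E(x)$. By A2,
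$$v^T(y-g(z))\ge F(x)-F(z)-\tfrac12\kappa^2\|x-z\|^2\ge\Gamma\ge0.$$
Since $\phi(z)\ge1$ and $mD\le0$, Eq. (3) yields $u^T(x-z)\ge\Gamma$. Therefore
$$E(x^+)\le F(z)+\frac{\|x-\beta u-z\|^2}{2\mu}\le E-\frac\beta\mu\Gamma+\frac{\beta^2\kappa^2\|v\|^2}{2\mu}.$$
Both branches of $\Psi(x^+)$ thus satisfy the claimed bound. ∎

We can now state the convergence result. For convex $f$ we take $\rho=r/6$, so that $\kappa$ depends only on the constraint. Otherwise we take $\rho=b^2/32$ with $b=\min(r,\|\nabla f(0)\|)$. We may assume $b>0$, since the anchor is stationary if $b=0$.

**Theorem 4.4.** Assume A1–A3. Let $\epsilon\in(0,1]$, $A=\kappa^{31}$ and $\nu=\|\nabla f(x^*)\|$.

(i) If $f$ is convex, $\beta_k\le\epsilon/A$ and $t_K\ge A/\epsilon$, then $\min_{k\le K}\Delta_k\le\epsilon$.

(ii) If $f$ is $\sigma$-strongly convex, $\beta_k\le\dfrac{\sigma\epsilon}{A(\epsilon+\nu^2)}$ and $t_K\ge\dfrac A\sigma\log\dfrac3\epsilon$, then $\min_{k\le K}\Delta_k\le\epsilon$.

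(iii) If $f$ is not convex, $\beta_k\le\epsilon^2/A$ and $t_K\ge A/\epsilon^2$, then $\min_{k\le K}G(y_k)\le\epsilon$.

*Proof.* In each case we suppose that the conclusion fails and contradict the bound on $t_K$. Put $\psi_k=\Psi(x_k)-f^*\in[0,2]$. Note that $\beta_k\le1/A\le\rho$, and that $\|x_k\|\le B$ implies $\|x_{k+1}\|\le B+1$.

*Consequences of convexity.* In cases (i) and (ii), let $v^*=\nabla f(x^*)$ and $\Delta^\circ=r^2\nu^2/8$. Smoothness and convexity give the standard inequality
$$\Delta_k\ge v^{*T}(y_k-x^*)+\tfrac12\|v_k-v^*\|^2.$$
Both terms are non-negative. Optimality of $x^*$ also gives $v^{*T}x^*\le-r\nu$. It follows that
$$\|v_k\|^2\le4\Delta_k+2\nu^2\le\kappa^2(\Delta_k+\Delta^\circ).\tag{11}$$
It also follows that
$$m_k=(v_k-v^*)^Ty_k+v^{*T}(y_k-x^*)+v^{*T}x^*\le\sqrt{2\Delta_k}+\Delta_k-r\nu,$$
and hence
$$\Delta_k\le\Delta^\circ\quad\Longrightarrow\quad m_k\le0.\tag{12}$$
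Above the level $\Delta^\circ$, the error term of Lem. 4.3 is thus proportional to $\Delta_k$. Below it, the distance estimates apply.

*Leaving the anchor.* Let $k_0$ be the first index with $\|x_k\|>4\rho$. Up to and including $k_0$, the iterates are feasible and follow ordinary gradient descent. So $f(x_k)$ decreases, and for every $z$,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\beta_k(f(x_{k+1})-f(z)).\tag{13}$$
With $z=x^*$, this shows $t_k\le1/(2\epsilon)$ for $k\le\min(k_0,K)$. In case (ii), the estimate $\Delta_{k+1}\le(1-\sigma\beta_k)\Delta_k$ shows $t_k\le\sigma^{-1}\log(1/\epsilon)$ in the same range. In both cases $k_0<K$.

Let $\bar y$ minimize $f$ on $\rho\mathbb B$, and put $\Omega=f(\bar y)-f^*$. The point $z=(1-\rho)\bar y+\rho x^*$ has norm at most $2\rho$. If $f(z)\le f(x_{k_0})$, then (13) would give $\|x_{k_0}\|\le2\|z\|\le4\rho$, which is false. Hence
$$\epsilon<\Delta_{k_0}\le f(z)-f^*\le(1-\rho)\Omega.\tag{14}$$
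Moreover, $\Omega\ge v^{*T}(\bar y-x^*)\ge(r-\rho)\nu\ge\Delta^\circ$.

*Boundedness.* If $\|x_k\|\le B+1$, then Lem. 4.2 and (11) give
$$\Delta_k\le\psi_k+\kappa^{-6}(\Delta_k+\Delta^\circ).\tag{15}$$
If also $\psi_k\le(1-\rho)\Omega$, then $\Delta_k<\Omega$, because $2\kappa^{-6}<\rho$. Thus $\|y_k\|>\rho$, and $\|x_k\|\le B$ by Lem. 4.1(a). Starting from $k_0$, the iterates therefore remain in $B\,\mathbb B$ as long as $\psi_k\le(1-\rho)\Omega$.

*Case (i).* Let $\tau=\max(\epsilon,\Delta^\circ)\le\Omega$. When $\|x_k\|\le B$, Lems. 4.2 and 4.3 and (11) give
$$\psi_{k+1}\le\psi_k-a\beta_k\Delta_k^2+\frac{a\beta_k}{\kappa^2}(\Delta_k^2+\tau^2)\le\psi_k-\frac{a\beta_k}2\Big(\psi_k^2-\frac{\tau^2}{16}\Big).$$
The last expression is increasing in $\psi_k\in[0,2]$ and fixes $\tau/4$. Hence $e_k=\max(\psi_k-\tau/4,0)$ satisfies
$$e_{k+1}\le e_k-\tfrac12a\beta_ke_k^2.$$
By induction, $\psi_k\le\max(\psi_{k_0},\tau/4)\le(1-\rho)\Omega$ and $\|x_k\|\le B$ for $k_0\le k\le K$. The recursion also gives $e_k\le2/(a(t_k-t_{k_0}))$.

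Once $t_k-t_{k_0}\ge8/(a\epsilon)$, we have $\psi_k\le\tau/2$, and (15) gives $\Delta_k\le\tau$. Since $\Delta_k>\epsilon$, this forces $\tau=\Delta^\circ$. By (12), $m_k\le0$ from then on. Eq. (3) with $z=x^*$ now gives $u_k^T(x_k-x^*)\ge\Delta_k>\epsilon$, so
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\beta_k\epsilon+\beta_k^2\kappa^2\le\|x_k-x^*\|^2-\beta_k\epsilon.$$
Adding the durations of the three phases yields the contradiction
$$t_K\le\frac1{2\epsilon}+\Big(\frac8{a\epsilon}+1\Big)+\frac{(B+1)^2}\epsilon<\frac A\epsilon.$$

*Case (ii).* By (11), $\beta_k\|v_k\|^2\le6\sigma\Delta_k/A$. When $\|x_k\|\le B$, the two lemmas give
$$\psi_{k+1}\le\psi_k-\tfrac12a\sigma\beta_k\Delta_k\le\psi_k-\tfrac14a\sigma\beta_k(\psi_k+\epsilon).$$
So $\psi_k$ decreases from $k_0$ on, and the iterates remain in $B\,\mathbb B$. The quantity $\psi_k+\epsilon$ contracts by $1-a\sigma\beta_k/4$ at each step while staying in $[\epsilon,3]$. Hence $t_K\le(1+4/a)\sigma^{-1}\log(3/\epsilon)$, a contradiction.

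*Case (iii).* Let $k_0$ now be the first index with $\|x_k\|>b/4$. Up to $k_0$ the iterates are feasible, and
$$f(x_k)-f(x_{k+1})\ge\tfrac12\beta_k\|v_k\|^2=\tfrac12\|v_k\|\,\|x_{k+1}-x_k\|.$$
Since $\|v_k\|\ge G(y_k)/2>\epsilon/2$, this phase ends by time $8/\epsilon^2$. Since $\|v_k\|\ge3b/4$ for $k<k_0$, it ends with $f(x_{k_0})\le f(0)-3\rho$.

Suppose that $\|x_k\|\le B+1$ and $\Psi(x_k)\le f(0)-3\rho$. Lem. 4.2 gives $F(x_k)\le f(0)-2\rho$, so $\|y_k\|\ge2\rho$ and $\|x_k\|\le B$. Then
$$\psi_{k+1}\le\psi_k-a\beta_k\epsilon^2+\kappa^{12}\beta_k^2\le\psi_k-\tfrac12a\beta_k\epsilon^2.$$
By induction this holds for all $k_0\le k<K$. Hence $t_K\le(8+4/a)/\epsilon^2<A/\epsilon^2$. ∎

With the largest allowed constant step-sizes, the three cases need $O(\epsilon^{-2})$, $O(\sigma^{-2}(1+\nu^2/\epsilon)\log(3/\epsilon))$ and $O(\epsilon^{-4})$ iterations. Each iteration makes one first-order call to $f$ and one to $h$. When $\nu=0$, as for a squared loss with a feasible target, a fixed step-size gives linear convergence even though $h$ is non-smooth. The constants are polynomial in $\kappa$ and do not otherwise depend on the dimension. We have not tried to reduce the exponents.

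### 4.1 Optimality, step-size rules and initial points

The dependence on $\delta$ must be exponential. For the problem of Thm. 3.3 we have $B=6^{1/\delta}$, $H\le24$ and $\nu=0$. Thm. 4.4(ii) gives $e^{O(1/\delta)}\log(3/\epsilon)$ iterations, while Thm. 3.3(b) requires $e^{\Omega(1/\delta)}$ for every small constant step-size.

The dependence on $\epsilon$ in Thm. 4.4(i) is optimal among deterministic first-order methods. In dimension at least of order $\epsilon^{-2}$, such methods need $\Omega(\epsilon^{-2})$ queries to minimize $1$-Lipschitz convex functions $\chi$ over the unit ball to accuracy $\epsilon$ (Nemirovski and Yudin, 1983). Normalize $\chi(0)=0$, and take
$$f(w,t)=t,\qquad h(w,t)=\max\big(\|w\|-1,\ t-1,\ (\chi(w)-t-2)/2\big).$$
The feasible set lies between the balls of radii $1$ and $\sqrt{10}$. After rescaling and squaring the interpolation weight, A1–A3 hold with $\kappa$ bounded by an absolute constant. Each query costs one query to $\chi$, and a feasible $\epsilon$-optimal point yields an $O(\epsilon)$-minimizer of $\chi$.

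Ordinary gradient descent on $F$ with constant step-size $\alpha$ corresponds to $\beta_k=\alpha/\phi(x_k)$. The proof shows that $\phi(x_k)\le\kappa$ until the target accuracy is reached. Thm. 4.4 therefore covers this rule at the cost of one more factor $\kappa$. Thm. 3.4 covers it as well.

Finally, the algorithm may start at any point, feasible or not, with $F(x)\le f(0)-3\rho$ for some $\rho\in(0,r/6]$. With this $\rho$, the proof applies from $k_0=0$. Indeed $\|x\|\le B$, and (14) follows from $F(x)-f^*\le\Omega-2\rho$ and $\Omega\le1$.

### 4.2 Reinforcement and supervised learning layers

The two layers used by Akrour et al. (2020) fall on opposite sides of our results. In their reinforcement learning layer, if the covariance is held at that of the previous policy, the normalized $1+h$ is a quadratic form centered at the anchor. It satisfies A3 with $\delta=1$. In their dynamics model, the normalized $1+h$ is positively homogeneous about the anchor, so the projection is exact.

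They report that the first layer outperformed the orthogonal projection, while the second had mixed effects on the prediction error. Our theorems concern exact gradients with respect to the input of the layer, so they do not establish the cause of these observations. They do suggest testing the second layer with a squared interpolation weight.

## 5 Conclusion

The function used to describe a constraint decides whether one can optimize through its interpolation-based projection. The most accurate choice fails on every convex body of dimension at least two. A fixed amount of overshoot gives the optimal order of convergence for smooth convex objectives, at the cost of one extra multiplication. We have not treated non-smooth objectives or stochastic gradients, and the best dependence on $\kappa$ remains open.
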